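\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Converse theorems for super-identical pseudospectra]{Converse theorems for super-identical pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A,B$ be matrices with super-identical pseudospectra. It is known that $p(A)$ and $p(B)$ have the same Frobenius norm for every polynomial $p$. We prove that, up to limits and a common direct summand, there is no other restriction. Namely, two $n\times n$ matrices $S,T$ satisfy $\|f(S)\|_F=\|f(T)\|_F$ for all polynomials $f$ if and only if
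\[
e^{A_k}\to S\oplus R\quad\text{and}\quad e^{B_k}\to T\oplus R
\]
for some fixed matrix $R$ and some $A_k,B_k$ with super-identical pseudospectra. For the operator norm we show that, if the dimension is allowed to grow, then $p(A)$ and $p(B)$ can approximate the norm behaviours of any two matrices having the same set of eigenvalues. Finally, we show that two $n$-tuples of positive numbers are the squared singular values of some $p(A)$ and $p(B)$, after common positive terms are adjoined, exactly when their arithmetic, geometric and harmonic means agree.
\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

Two complex $N\times N$ matrices $A,B$ have \emph{super-identical pseudospectra} if, for each $z\in\CC$, the singular values of $A-zI$ coincide with those of $B-zI$, multiplicities included. For short, we then call $(A,B)$ a \emph{super-identical pair}. The principal theorem of this paper describes, up to limits and a common summand, the pairs $(p(A),p(B))$ that can arise. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

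\begin{theorem}\label{T:main}
For complex $n\times n$ matrices $S,T$, the following statements are equivalent.
\begin{enumerate}[\normalfont(i)]
\item $\|f(S)\|_F=\|f(T)\|_F$ for every polynomial $f$.
\item There exist a square matrix $R$, super-identical pairs $(A_k,B_k)$ of the same size as $S\oplus R$, and polynomials $p_k$ such that
\[
p_k(A_k)\to S\oplus R\quad\text{and}\quad p_k(B_k)\to T\oplus R.
\]
\item There exist a square matrix $R$ and super-identical pairs $(A_k,B_k)$ of the same size as $S\oplus R$ such that
\[
e^{A_k}\to S\oplus R\quad\text{and}\quad e^{B_k}\to T\oplus R.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:additive}
Let $\Phi$ be a complex-valued function on square matrices, continuous in each dimension, such that $\Phi(S\oplus R)=\Phi(S)+\Phi(R)$ for all $S,R$. Then $\Phi(p(A))=\Phi(p(B))$ for all super-identical pairs $(A,B)$ and all polynomials $p$ if and only if $\Phi(S)$ depends only on the function $f\mapsto\|f(S)\|_F$.
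\end{corollary}

\begin{proof}
For the `only if' part, apply $\Phi$ to the limits in (ii) and cancel $\Phi(R)$. The `if' part follows from the identity \eqref{E:FR} below.
\end{proof}

\begin{remarks}
(a) The matrix $R$ does not depend on $k$, so the limits are taken in a fixed dimension. The $R$ given by the proof is very large, and we do not claim that it can be omitted.

(b) The limits cannot be replaced by equalities. If $J$ is the nilpotent $2\times2$ Jordan block, then $S=J\oplus J$ and $T=\sqrt2J\oplus0_2$ satisfy (i), and $S\oplus R$ and $T\oplus R$ always have different ranks. But the two members of a super-identical pair are similar, by a theorem of Armentia, Gracia and Velasco \cite{AGV12}.

(c) Corollary~\ref{C:additive} applies to the trace of any non-commutative polynomial in $S$ and $S^*$, and to the sum of any continuous function over the singular values of $S$.
\end{remarks}

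These results belong to a line of work started by Greenbaum and Trefethen \cite{GT93}, who asked whether the resolvent norms $\|(A-zI)^{-1}\|$, or equivalently the pseudospectra of $A$, determine the norms $\|p(A)\|$. They found that the answer is no, though it becomes yes if the Frobenius norm is used throughout. Ransford \cite{Ra07} showed that matrices with identical pseudospectra can have unrelated norms $\|A^j\|$ and $\|B^j\|$ for $2\le j\le n$. Further negative results are in \cite{Os20,RR13}, and general accounts in \cite{Ra10} and \cite[Section~47]{TE05}.

Fortier Bourque and Ransford \cite{FR09} introduced super-identical pseudospectra as a remedy. They proved (see \cite[pp.~516--517]{FR09}) that every super-identical pair satisfies
\begin{equation}\label{E:FR}
\|p(A)\|_F=\|p(B)\|_F\quad\text{for all polynomials }p,
\end{equation}
and hence $\|p(A)\|\le\sqrt N\|p(B)\|$. Examples with $\|A^2\|\ne\|B^2\|$ appear in \cite{FR09,RR11}. Ransford and Walsh \cite{RW22} lowered the factor to $\sqrt{N-2}$ for $N\ge4$, which is optimal when $N=4$. Their argument rests on three identities for the singular values of $p(A)$ and $p(B)$, all of which can be derived from \eqref{E:FR}. One would expect the singular values of all the shifts $A-zI$ to yield many more identities than \eqref{E:FR} does. Theorem~\ref{T:main} and its corollary make precise a sense in which they yield none.

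Our second theorem is the counterpart for the operator norm. When the dimension is unrestricted, the only constraint that survives is the spectrum $\sigma(\cdot)$.

\begin{theorem}\label{T:norms}
For square matrices $S,T$, not necessarily of the same size, the following statements are equivalent.
\begin{enumerate}[\normalfont(i)]
\item $\sigma(S)=\sigma(T)$ as sets.
\item There exist super-identical pairs $(A_k,B_k)$, whose sizes may depend on $k$, and polynomials $p_k$ such that, for every polynomial $f$,
\[
\|f(p_k(A_k))\|\to\|f(S)\|\quad\text{and}\quad\|f(p_k(B_k))\|\to\|f(T)\|.
\]
\end{enumerate}
If $0\in\sigma(S)=\sigma(T)$, then {\normalfont(ii)} holds with the exponential function in place of every $p_k$.
\end{theorem}

This gives an analogue of the theorem of \cite{Ra07} for semigroups, in which all the singular values agree.

\begin{corollary}\label{C:transient}
Let $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ be positive numbers such that $\alpha_{i+j}\le\alpha_i\alpha_j$ and $\beta_{i+j}\le\beta_i\beta_j$ whenever $i+j\le n$. Then, for each $\epsilon>0$, there is a super-identical pair $(A,B)$, of some size, with
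\[
\bigl|\|e^{jA}\|-\alpha_j\bigr|<\epsilon\quad\text{and}\quad\bigl|\|e^{jB}\|-\beta_j\bigr|<\epsilon\qquad(j=1,\dots,n).
\]
\end{corollary}

\begin{proof}
We use the classical weighted-shift construction. Put $\alpha_0:=1$, and define $S$ on $\CC^{n+1}$ by $Se_{j-1}:=(\alpha_j/\alpha_{j-1})e_j$ for $1\le j\le n$ and $Se_n:=0$. Then $\|S^j\|=\max_{0\le i\le n-j}\alpha_{i+j}/\alpha_i=\alpha_j$. Define $T$ in the same way from the $\beta_j$. Both matrices are nilpotent, so the last part of Theorem~\ref{T:norms} applies.
\end{proof}

In particular, the factor $\sqrt{N-2}$ cannot be replaced by a constant. We do not address the best factor for a given $N$.

Lastly we return to the three identities of \cite[Lemma~4.1]{RW22}. When $p(A)$ and $p(B)$ are invertible, they say that the squared singular values of the two matrices have the same arithmetic, geometric and harmonic means. This has a converse in which no limits are needed.

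\begin{theorem}\label{T:means}
For $x_1,\dots,x_n,y_1,\dots,y_n>0$, the following statements are equivalent.
\begin{enumerate}[\normalfont(i)]
\item The $x_j$ and the $y_j$ have the same arithmetic, geometric and harmonic means.
\item There exist a super-identical pair $(A,B)$, a polynomial $p$ and numbers $w_1,\dots,w_r>0$ such that the squared singular values of $p(A)$ and $p(B)$ are, up to order,
\[
(x_1,\dots,x_n,w_1,\dots,w_r)\quad\text{and}\quad(y_1,\dots,y_n,w_1,\dots,w_r).
\]
\end{enumerate}
\end{theorem}

Section~\ref{S:pairs} contains two ways of making new super-identical pairs from old. In Section~\ref{S:partial} we use them to prove our main tool, a theorem on partial transposes of triangular block matrices. Theorems~\ref{T:main} and~\ref{T:norms} are derived from it in Sections~\ref{S:frobenius} and~\ref{S:norms}. The proof of Theorem~\ref{T:means}, which does not need this tool, occupies Section~\ref{S:means}.

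\section{Super-identical pairs}\label{S:pairs}

We write $X^\top$ for the transpose of $X$, and $E_{ij}$ for matrix units. The pair $(K,K^\top)$ is super-identical for every square matrix $K$. All the pairs in Sections~\ref{S:partial}--\ref{S:norms} come from this trivial example by way of the next lemma.

\begin{lemma}\label{L:subst}
Let $(A,B)$ be a super-identical pair of size $m$, and let $Y,E$ be $N\times N$ matrices, where $E$ has rank one. Then
\[
(Y\otimes I+E\otimes A,\ Y\otimes I+E\otimes B)
\]
is a super-identical pair.
\end{lemma}

\begin{proof}
Write $\widehat A:=A\oplus A^*$. For $G=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ we have
\[
\det(G\otimes I+\widehat A)=\det\bigl((A^*+dI)(A+aI)-bcI\bigr).
\]
A polynomial identity in $a,d$ that holds for $d=\bar a$ holds for all $a,d$. Thus $(A,B)$ is super-identical if and only if
\begin{equation}\label{E:criterion}
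\det(G\otimes I+\widehat A)=\det(G\otimes I+\widehat B)\quad\text{for all $2\times2$ matrices $G$.}
\end{equation}
Applying this to $G^{-1}$ and using continuity, we also get
\begin{equation}\label{E:criterion2}
\det\bigl(I+(G\otimes I)\widehat A\bigr)=\det\bigl(I+(G\otimes I)\widehat B\bigr)\quad\text{for all $G$.}
\end{equation}

Let $E=uv^*$ and $A':=Y\otimes I+E\otimes A$. Put
\[
U:=\begin{pmatrix}u&0\\0&v\end{pmatrix},\quad
V:=\begin{pmatrix}v&0\\0&u\end{pmatrix},\quad
H:=G\otimes I_N+\widehat Y.
\]
Then $G\otimes I+\widehat{A'}=H\otimes I+(U\otimes I)\widehat A(V^*\otimes I)$. For a dense set of $G$ the matrix $H$ is invertible, and for these $G$,
\[
\det(G\otimes I+\widehat{A'})=(\det H)^m\det\bigl(I+(V^*H^{-1}U\otimes I)\widehat A\bigr).
\]
By \eqref{E:criterion2}, the right-hand side is unchanged when $A$ is replaced by $B$. So the new pair satisfies \eqref{E:criterion}.
\end{proof}

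Let $\cE$ denote the set of pairs $(S,T)$ for which there are super-identical pairs $(A_k,B_k)$, of the same size as $S$ and $T$, with $e^{A_k}\to S$ and $e^{B_k}\to T$. This set is closed in each dimension. It is stable under direct sums, under interchange of $S$ and $T$, and under unitary equivalences applied to $S$ and $T$ separately. It contains every pair $(S,S)$, because exponentials are dense.

\begin{lemma}\label{L:exp}
Let $(A,B)$ be a super-identical pair of size $N$ with $N$ distinct real eigenvalues, and let $p$ be a polynomial. Then
\[
(p(A)\oplus0_{N^2},\ p(B)\oplus0_{N^2})\in\cE.
\]
\end{lemma}

\begin{proof}
Write $A=\sum_j\lambda_jP_j$, where the $P_j$ are the spectral projections. Since $\cE$ is closed, we may perturb $p$ and assume that $p(\lambda_j)=e^{w_j}$ for some $w_j\in\CC$. For $t>0$, choose $\mu_j=\mu_j(t)$ in $(w_j+2\pi i\ZZ)/t$ so that $\mu_j\to i\lambda_j$ as $t\to\infty$. The Cauchy matrix $(1/(i\lambda_j+l))_{j,l=1}^N$ is invertible. Hence, for large $t$, we can solve
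\[
\sum_{l=1}^N\frac{y_l^2}{\mu_j+l}=\mu_j-i\lambda_j\qquad(j=1,\dots,N),
\]
and the column vector $y=y(t)$ tends to $0$. Set
\[
L_t(\zeta):=\begin{pmatrix}i\zeta&y^\top\\y&-\diag(1,\dots,N)\end{pmatrix}.
\]
The equations for $y$ say that $\mu_j$ is an eigenvalue of $L_t(\lambda_j)$. As $t\to\infty$, this matrix tends to $\diag(i\lambda_j,-1,\dots,-N)$, which has simple eigenvalues. So its spectral projections converge, and its other eigenvalues tend to $-1,\dots,-N$. Since $e^{t\mu_j}=p(\lambda_j)$, we obtain $e^{tL_t(\lambda_j)}\to p(\lambda_j)\oplus0_N$.

Now let $A_t:=\sum_jtL_t(\lambda_j)\otimes P_j=tL_t(0)\otimes I+itE_{11}\otimes A$, and define $B_t$ likewise from $B$. The pair $(A_t,B_t)$ is super-identical by Lemma~\ref{L:subst}, and we have $e^{A_t}\to p(A)\oplus0_{N^2}$ and $e^{B_t}\to p(B)\oplus0_{N^2}$.
\end{proof}

\section{Partial-transpose theorem}\label{S:partial}

The \emph{partial transpose} of a block matrix $X=\sum E_{ij}\otimes X_{ij}$ is the matrix $X^\Gamma:=\sum E_{ij}\otimes X_{ij}^\top$. For commuting normal blocks, this operation has been used to construct cospectral graphs \cite{DA18}. Our blocks also commute, but it is important that they need not be normal.

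\begin{theorem}\label{T:partial}
Let $\sigma_1,\dots,\sigma_n\in\CC$, and let $(X_{ij})_{1\le i<j\le n}$ be a family of $m\times m$ matrices that is a limit of simultaneously diagonalizable families. Put
\[
X:=\sum_i\sigma_iE_{ii}\otimes I+\sum_{i<j}E_{ij}\otimes X_{ij}.
\]
Then $(X\oplus D,\ X^\Gamma\oplus D)\in\cE$ for some diagonal matrix $D$ with diagonal entries in $\{0,\sigma_1,\dots,\sigma_n\}$.
\end{theorem}

We reduce this to an approximation problem for matrix functions on a finite set $Z\subset\RR$. Call a pencil $Y+\zeta E$ of $N\times N$ matrices \emph{admissible} on $Z$ if $E$ has rank one and the $N|Z|$ eigenvalues of the matrices $Y+\zeta E$ $(\zeta\in Z)$ are real and pairwise distinct. Let $\cF(Z)$ be the closure, in each dimension, of the set of functions
\[
\zeta\mapsto p(Y+\zeta E)\qquad(\zeta\in Z),
\]
where $p$ is a polynomial and the pencil is admissible. The class $\cF(Z)$ is invariant under similarities that do not depend on $\zeta$.

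\begin{proposition}\label{P:triangular}
Let $|Z|=m$. For $\zeta\in Z$, let $F(\zeta)$ be an upper triangular $n\times n$ matrix whose diagonal $(\sigma_1,\dots,\sigma_n)$ does not depend on $\zeta$. Then
\[
F\oplus\sigma_1I_{d_1}\oplus\dots\oplus\sigma_nI_{d_n}\in\cF(Z),
\]
where the integers $d_j\ge0$ depend only on $j$ and $m$.
\end{proposition}

The pencils that we need are built on trees. Let $\cT$ be a finite tree with root $o$. A \emph{labelling} of $\cT$ assigns to each vertex $a$ a function $\theta_a:Z\to\RR$, in such a way that $\theta_o(\zeta)=\zeta$ and
\[
\theta_b=\frac1{\lambda_b-\theta_a}\quad\text{whenever $b$ is a child of $a$.}
\]
Here the $\lambda_b$ are real numbers outside $\theta_a(Z)$, distinct for distinct children of $a$. Labellings exist, since the $\lambda_b$ can be chosen successively starting from the root, and every $\theta_a$ is injective. Let $\Theta(\zeta)$ be the nilpotent matrix, indexed by the vertices, whose $(a,b)$ entry is $\theta_b(\zeta)$ if $b$ is a child of $a$, and $0$ otherwise.

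\begin{lemma}\label{L:tree}
Given a labelled tree and $\eta>0$, there is a real matrix $Y$ such that $Y+\zeta E_{oo}$ is admissible on $Z$ and, for each $\zeta\in Z$, has an invertible matrix of eigenvectors $V(\zeta)$ with
\[
\|V(\zeta)-(I-\Theta(\zeta))^{-1}\|<\eta.
\]
\end{lemma}

\begin{proof}
We use induction on the number of vertices, for all finite sets $Z$ at once. If there is just one vertex, take $Y=0$.

Otherwise, let $b$ run over the children of $o$. Let $\cT_b$ be the subtree rooted at $b$, and $\Theta_b$ the corresponding principal submatrix of $\Theta$. Apply the inductive hypothesis to $\cT_b$ and the set $\theta_b(Z)$. This gives a real matrix $Y_b$ such that the eigenvalues of the matrices $Y_b+\theta_b(\zeta)E_{bb}$ $(\zeta\in Z)$ are real and pairwise distinct, with eigenvector matrices $V_b(\zeta)$ as close as we please to $(I-\Theta_b(\zeta))^{-1}$.

On the non-root vertices, put $Y':=\bigoplus_bY_b$ and $\Lambda:=\bigoplus_b\lambda_bI$, and let $v$ be the row vector with entry $1$ at each child of $o$ and $0$ elsewhere. For $\epsilon>0$, consider
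\[
L_\epsilon(\zeta):=\begin{pmatrix}\zeta&v\\\epsilon v^\top&\Lambda+\epsilon Y'\end{pmatrix},
\qquad
G(\zeta):=\begin{pmatrix}1&v(\Lambda-\zeta I)^{-1}\\0&I\end{pmatrix}.
\]
Direct multiplication gives $G^{-1}L_\epsilon G=(\zeta\oplus\Lambda)+\epsilon C$, where $C$ is independent of $\epsilon$ and has lower right corner $Y'+v^\top v(\Lambda-\zeta I)^{-1}$. The diagonal block of $C$ belonging to $\cT_b$ is therefore $Y_b+\theta_b(\zeta)E_{bb}$.

The numbers $\zeta$ and $\lambda_b$ are pairwise distinct. By first-order perturbation theory for semisimple eigenvalues \cite[Section~II.2.3]{Ka76}, a similarity $I+O(\epsilon)$ makes $G^{-1}L_\epsilon G$ block diagonal, with blocks
\[
\zeta+O(\epsilon)\quad\text{and}\quad\lambda_bI+\epsilon\bigl(Y_b+\theta_b(\zeta)E_{bb}+O(\epsilon)\bigr).
\]
So the eigenvalues of $L_\epsilon(\zeta)$ are $\zeta+O(\epsilon)$ and $\lambda_b+\epsilon\mu+O(\epsilon^2)$, where $\mu$ runs over the simple eigenvalues of $Y_b+\theta_b(\zeta)E_{bb}$. For small $\epsilon$ these are pairwise distinct, even as $\zeta$ varies over $Z$. They are also real: the matrix $L_\epsilon(\zeta)$ is real, so the conjugate of an eigenvalue is an eigenvalue with the same expansion. Thus $L_\epsilon(\zeta)=L_\epsilon(0)+\zeta E_{oo}$ is admissible.

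As $\epsilon\to0$, suitably normalized eigenvector matrices of $L_\epsilon(\zeta)$ tend to $G(\zeta)(1\oplus\bigoplus_bV_b(\zeta))$. Since
\[
(I-\Theta(\zeta))^{-1}=G(\zeta)\Bigl(1\oplus\bigoplus_b(I-\Theta_b(\zeta))^{-1}\Bigr),
\]
it suffices to choose first the $Y_b$, and then $\epsilon$, and to take $Y:=L_\epsilon(0)$.
\end{proof}

The next proof adapts two standard devices from the representation theory of quivers: embedding a representation in one spanned by paths, and degenerating an extension to a direct sum.

\begin{proof}[Proof of Proposition~\ref{P:triangular}]
Build a tree whose vertices have \emph{types} in $\{1,\dots,n\}$ as follows. The root has type $1$, and each vertex of type $i$ has exactly $m$ children of type $j$ for every $j>i$. Write $\tau(a)$ for the type of $a$, and let $d_j+1$ be the number of vertices of type $j$. Fix a labelling, and put $\Delta:=\diag(\sigma_{\tau(a)})$. For a pencil as in Lemma~\ref{L:tree}, Lagrange interpolation provides a polynomial $p$ with $p(Y+\zeta E_{oo})=V(\zeta)\Delta V(\zeta)^{-1}$ for all $\zeta\in Z$. Letting $\eta\to0$, we see that
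\[
\widetilde F:=(I-\Theta)^{-1}\Delta(I-\Theta)\in\cF(Z).
\]

As $\cF(Z)$ is closed and the $d_j$ do not depend on $F$, it is enough to treat a dense set of $F$. We may thus suppose that the $\sigma_i$ are distinct. Then
\[
F=(I-M)^{-1}\Sigma(I-M),
\]
where $\Sigma:=\diag(\sigma_1,\dots,\sigma_n)$ and each $M(\zeta)$ is strictly upper triangular. We may further suppose that none of the functions $M_{12},\dots,M_{1n}$ vanishes identically on $Z$.

Let $a$ be a vertex of type $i$, and let $j>i$. As $b$ runs over the $m$ children of $a$ of type $j$, the functions $\theta_b$ form a basis of $\CC^Z$, because $(1/(\lambda_b-\theta_a(\zeta)))_{b,\zeta}$ is a Cauchy matrix. Starting from $c_o:=1$, we can therefore define scalars $c_b$ recursively by
\[
c_aM_{ij}=\sum_{\substack{b\text{ child of }a\\\tau(b)=j}}c_b\theta_b.
\]
Let $\Omega$ be the constant matrix with $n$ columns whose row $a$ is $c_ae_{\tau(a)}^\top$. The recursion says that $\Omega M=\Theta\Omega$, and clearly $\Omega\Sigma=\Delta\Omega$. Hence
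\[
\widetilde F(\zeta)\Omega=\Omega F(\zeta)\qquad(\zeta\in Z).
\]
By our assumption on the $M_{1j}$, each type has a vertex $b$ with $c_b\ne0$, so $\Omega$ is injective.

When the vertices are ordered by type, every $\widetilde F(\zeta)$ is upper triangular with diagonal $\Delta$. The corresponding invariant flag induces one on the quotient by the range of $\Omega$. Consequently, in a basis that starts with the columns of $\Omega$ and does not depend on $\zeta$,
\[
\widetilde F(\zeta)=\begin{pmatrix}F(\zeta)&*\\0&F_1(\zeta)\end{pmatrix},
\]
where $F_1(\zeta)$ is upper triangular with a constant diagonal, in which $\sigma_j$ occurs $d_j$ times. Let $H_\epsilon:=I_n\oplus\diag(\epsilon,\epsilon^2,\dots)$. As $\epsilon\to0$, the functions $H_\epsilon^{-1}\widetilde FH_\epsilon\in\cF(Z)$ converge to the direct sum of $F$ and the diagonal of $F_1$. A permutation of the basis completes the proof.
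\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:partial}]
Suppose first that the $X_{ij}$ are simultaneously diagonalizable, and let $Z:=\{1,\dots,m\}$. There are rank-one idempotents $P_\zeta$ $(\zeta\in Z)$, mutually annihilating and with sum $I$, such that
\[
X=\sum_\zeta F(\zeta)\otimes P_\zeta\quad\text{and}\quad X^\Gamma=\sum_\zeta F(\zeta)\otimes P_\zeta^\top,
\]
where $F$ is as in Proposition~\ref{P:triangular}. With $D_0:=\bigoplus_j\sigma_jI_{d_j}$, that proposition gives admissible pencils and polynomials such that $p_k(Y_k+\zeta E_k)\to F(\zeta)\oplus D_0$ for all $\zeta\in Z$. Put $K:=\sum_\zeta\zeta P_\zeta$ and
\[
A_k:=Y_k\otimes I+E_k\otimes K,\qquad B_k:=Y_k\otimes I+E_k\otimes K^\top.
\]
This pair is super-identical by Lemma~\ref{L:subst}. As $A_k=\sum_\zeta(Y_k+\zeta E_k)\otimes P_\zeta$, its eigenvalues are real and distinct, and
\[
p_k(A_k)=\sum_\zeta p_k(Y_k+\zeta E_k)\otimes P_\zeta\to X\oplus(D_0\otimes I).
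\]
In the same way, $p_k(B_k)\to X^\Gamma\oplus(D_0\otimes I)$. Lemma~\ref{L:exp} and the closedness of $\cE$ give the conclusion, with $D:=(D_0\otimes I)\oplus0$.

This $D$ depends only on $m$ and $\sigma_1,\dots,\sigma_n$, so the general case follows by one more passage to the limit.
\end{proof}

We shall apply the theorem to one kind of family only. Index the coordinates of $\CC^{r+1}$ by $0,1,\dots,r$. For $\epsilon\ne0$, the matrices $E_{0l}+\epsilon E_{ll}$ $(1\le l\le r)$ are multiples of mutually annihilating idempotents, so they are simultaneously diagonalizable. Letting $\epsilon\to0$, we see that the hypothesis of Theorem~\ref{T:partial} holds whenever all the $X_{ij}$ lie in
\begin{equation}\label{E:row}
\mathcal R_r:=\operatorname{span}\{I,E_{01},\dots,E_{0r}\},
\end{equation}
or in a fixed tensor power of $\mathcal R_r$.

\section{Frobenius norms}\label{S:frobenius}

In this section we prove Theorem~\ref{T:main}. Write $S\sim T$ if $(S\oplus R,T\oplus R)\in\cE$ for some $R$, which is statement (iii) of that theorem. This relation is reflexive, symmetric and compatible with direct sums, and unitarily equivalent matrices are related. By definition, $S\oplus U\sim T\oplus U$ implies $S\sim T$. The relation is also transitive: if $S\sim T$ and $T\sim U$, then $S\oplus T\sim T\oplus U$, and we can reorder the summands and cancel $T$.

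The equivalence classes $[S]$ thus form a cancellative commutative semigroup under $[S]+[T]:=[S\oplus T]$. We embed it in its group of differences, and define
\[
Q(S_0,W,S_1):=\left[\begin{pmatrix}S_0&W\\0&S_1\end{pmatrix}\right]-[S_0]-[S_1].
\]
This element is unchanged by unitary changes of basis in the spaces on which $S_0$ and $S_1$ act. It obeys four rules.

\begin{lemma}\label{L:rules}
For matrices of compatible sizes,
\begin{align}
Q\bigl(S_0,(W_1\ W_2),S_1\oplus S_2\bigr)&=Q(S_0,W_1,S_1)+Q(S_0,W_2,S_2),\label{E:Qrow}\\
Q\Bigl(S_1\oplus S_2,\begin{pmatrix}W_1\\W_2\end{pmatrix},S_0\Bigr)&=Q(S_1,W_1,S_0)+Q(S_2,W_2,S_0),\label{E:Qcol}\\
Q\Bigl(\begin{pmatrix}S_0&V\\0&S_2\end{pmatrix},\begin{pmatrix}W\\0\end{pmatrix},S_1\Bigr)&=Q(S_0,W,S_1),\label{E:Qsub}\\
Q\Bigl(S_0,(0\ W),\begin{pmatrix}S_2&V\\0&S_1\end{pmatrix}\Bigr)&=Q(S_0,W,S_1).\label{E:Qquot}
\end{align}
\end{lemma}

\begin{proof}
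We first show that, if $W_1,W_2$ have the same shape, then
\begin{equation}\label{E:flip}
Q\bigl(S_0,(W_1\ W_2),S_1\oplus S_1\bigr)=Q\Bigl(S_0\oplus S_0,\begin{pmatrix}W_1\\W_2\end{pmatrix},S_1\Bigr).
\end{equation}
By Schur's theorem we may take $S_0,S_1$ to be upper triangular. Then
\[
X:=\begin{pmatrix}S_0\otimes I_3&W_1\otimes E_{01}+W_2\otimes E_{02}\\0&S_1\otimes I_3\end{pmatrix}
\]
has its $3\times3$ blocks in $\mathcal R_2$, and Theorem~\ref{T:partial} gives $[X]=[X^\Gamma]$. Splitting off the uncoupled copies of $S_0$ and $S_1$, we find that $[X]-3[S_0]-3[S_1]$ is the left-hand side of \eqref{E:flip}, and $[X^\Gamma]-3[S_0]-3[S_1]$ is the right-hand side.

Now apply \eqref{E:flip} with $S_1\oplus S_2$, $(W_1\ 0)$, $(0\ W_2)$ in place of $S_1,W_1,W_2$. After uncoupled summands are removed, the left-hand side is that of \eqref{E:Qrow}. The right-hand side is $Q(S_0\oplus S_0,W_1\oplus W_2,S_1\oplus S_2)$, which splits as the right-hand side of \eqref{E:Qrow}. The proof of \eqref{E:Qcol} is the same, with rows and columns exchanged.

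For the last two rules, consider
\[
\begin{pmatrix}S_0&V&W\\0&S_2&0\\0&0&S_1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}S_0&0&W\\0&S_2&V\\0&0&S_1\end{pmatrix}.
\]
By \eqref{E:Qrow}, the class of the first matrix is
\[
[S_0]+[S_1]+[S_2]+Q(S_0,V,S_2)+Q(S_0,W,S_1).
\]
If instead we cut that matrix after its second block, we get the same expression with the last term replaced by the left-hand side of \eqref{E:Qsub}. This proves \eqref{E:Qsub}. The second matrix and \eqref{E:Qcol} give \eqref{E:Qquot} in the same way.
\end{proof}

For an $n\times n$ matrix $S$, put
\[
\Psi(S):=Q(0_n,S,S).
\]
We show that $[S]$ can be recovered from $\Psi(S)$ and the eigenvalues, and then that $\Psi(S)$ can be recovered from Frobenius norms. Scalars are regarded as $1\times1$ matrices.

\begin{lemma}\label{L:eigen}
If $S$ has eigenvalues $\lambda_1,\dots,\lambda_n$, listed with algebraic multiplicity, then
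\[
[S]-\Psi(S)=\sum_{j=1}^n\bigl([\lambda_j]-\Psi(\lambda_j)\bigr).
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $n=1$. Otherwise, after a unitary equivalence, $S=\left(\begin{smallmatrix}\lambda&v\\0&S_1\end{smallmatrix}\right)$, where $v$ is a row vector. Put
\[
q:=Q(\lambda,v,S_1)=[S]-[\lambda]-[S_1],\qquad q':=Q\bigl(0,(\lambda\ v),S\bigr).
\]
By \eqref{E:Qcol} and \eqref{E:Qquot},
\[
\Psi(S)=q'+Q\bigl(0_{n-1},(0\ S_1),S\bigr)=q'+\Psi(S_1).
\]
To find $q'$, we compute in two ways the class of
\[
C:=\begin{pmatrix}0&\lambda&v\\0&\lambda&v\\0&0&S_1\end{pmatrix}.
\]
Cutting after the first coordinate gives $[C]=[0]+[\lambda]+[S_1]+q+q'$. Cutting after the second gives
\[
[C]=[0]+[\lambda]+[S_1]+\Psi(\lambda)+Q\Bigl(\begin{pmatrix}0&\lambda\\0&\lambda\end{pmatrix},\begin{pmatrix}v\\v\end{pmatrix},S_1\Bigr).
\]
The vector $(1,1)^\top$ is an eigenvector, with eigenvalue $\lambda$, of both $\left(\begin{smallmatrix}0&\lambda\\0&\lambda\end{smallmatrix}\right)$ and $\lambda I_2$. Using \eqref{E:Qsub} twice, in an orthonormal basis that starts with a multiple of this vector, and then \eqref{E:Qcol}, we see that the last term equals
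\[
Q(\lambda,\sqrt2\,v,S_1)=Q\Bigl(\lambda I_2,\begin{pmatrix}v\\v\end{pmatrix},S_1\Bigr)=2q.
\]
Therefore $q'=\Psi(\lambda)+q$, and so
\[
\Psi(S)=\Psi(\lambda)+\Psi(S_1)+[S]-[\lambda]-[S_1].
\]
The lemma follows by induction on $n$.
\end{proof}

\begin{lemma}\label{L:psi}
Let $S,T$ be $n\times n$ matrices with $\|f(S)\|_F=\|f(T)\|_F$ for all polynomials $f$. Then $S,T$ have the same characteristic polynomial, and $\Psi(S)=\Psi(T)$.
\end{lemma}

\begin{proof}
Give the algebras $\CC[S]$ and $\CC[T]$ the Frobenius inner product. By hypothesis, $f(S)\mapsto f(T)$ is a well-defined unitary map between them. In particular $\tr S^k=\langle S^k,I\rangle=\langle T^k,I\rangle=\tr T^k$ for all $k$, which proves the first assertion.

Let $\rho_1,\dots,\rho_n$ be the rows of $S$, and let $\rho:=(\rho_1\ \cdots\ \rho_n)$. By \eqref{E:Qcol} and \eqref{E:Qrow},
\[
\Psi(S)=\sum_{j=1}^nQ(0,\rho_j,S)=Q(0,\rho,S\oplus\dots\oplus S).
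\]
Identify row vectors of length $n^2$ with $n\times n$ matrices. The Euclidean norm becomes the Frobenius norm, $\rho$ becomes $S$, and right multiplication by $S\oplus\dots\oplus S$ becomes the map $X\mapsto XS$. The subspace $\CC[S]$ contains $\rho$ and is invariant under this map. Choose an orthonormal basis whose final vectors form a basis of $\CC[S]$. Then $\rho$ and $S\oplus\dots\oplus S$ take the forms
\[
(0\ w)\quad\text{and}\quad\begin{pmatrix}*&*\\0&S'\end{pmatrix},
\]
where $w$ is the coordinate vector of $S$ in $\CC[S]$, and $S'$ represents multiplication by $S$ on $\CC[S]$. By \eqref{E:Qquot}, we have $\Psi(S)=Q(0,w,S')$.

If the basis of $\CC[S]$ is carried to $\CC[T]$ by the unitary map above, then the same construction for $T$ produces the same $w$ and $S'$. Hence $\Psi(T)=\Psi(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If (i) holds, then Lemmas~\ref{L:eigen} and~\ref{L:psi} give $[S]=[T]$, which is (iii). Next, (iii) implies (ii) because $e^{A_k\oplus B_k}$ is a polynomial in $A_k\oplus B_k$. Finally, assume (ii). Applying \eqref{E:FR} to $f\circ p_k$ and letting $k\to\infty$, we get
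\[
\|f(S)\|_F^2+\|f(R)\|_F^2=\|f(T)\|_F^2+\|f(R)\|_F^2,
\]
and (i) follows.
\end{proof}

\section{Operator norms}\label{S:norms}

Theorem~\ref{T:norms} exploits the familiar fact that partial transposition can change the operator norm by a large factor (see, for example, \cite{To83}). Let $H:=\CC^{r+1}$, and on $H\otimes H$ define
\[
J:=\frac1{\sqrt r}\sum_{l=1}^rE_{0l}\otimes E_{0l},\qquad
J^\Gamma=\frac1{\sqrt r}\sum_{l=1}^rE_{0l}\otimes E_{l0}.
\]
Then $J$ has rank one and norm $1$, while $\|J^\Gamma\|=1/\sqrt r$.

Given an operator $L$ on $H\otimes H$, let $L_i$ denote $L$ acting on the $i$th factor of $(H\otimes H)^{\otimes(n-1)}$. For an upper triangular $n\times n$ matrix $S=(s_{ij})$, put
\[
S\langle L\rangle:=\sum_{i\le j}s_{ij}E_{ij}\otimes L_iL_{i+1}\cdots L_{j-1},
\]
an empty product being $I$. The map $S\mapsto S\langle L\rangle$ is a unital homomorphism, so $f(S\langle L\rangle)=f(S)\langle L\rangle$ for all polynomials $f$.

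\begin{lemma}\label{L:switch}
Let $S$ be upper triangular and let $f$ be a polynomial.
\begin{enumerate}[\normalfont(i)]
\item For each $r$, there is a diagonal matrix $D$ with diagonal entries in $\sigma(S)\cup\{0\}$ such that $(S\langle J\rangle\oplus D,\ S\langle J^\Gamma\rangle\oplus D)\in\cE$.
\item $\|f(S\langle J\rangle)\|=\|f(S)\|$ for each $r$.
\item $\|f(S\langle J^\Gamma\rangle)\|\to\max_{\sigma(S)}|f|$ as $r\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regroup the underlying space as $(\CC^n\otimes H^{\otimes(n-1)})\otimes H^{\otimes(n-1)}$, placing the second $H$ of each $H\otimes H$ in the last factor. Order the basis of the first factor lexicographically. Then $S\langle J\rangle$ is block upper triangular, its diagonal blocks are of the form $s_{ii}I$, and all its blocks lie in $\mathcal R_r^{\otimes(n-1)}$, with $\mathcal R_r$ as in \eqref{E:row}. Its partial transpose is $S\langle J^\Gamma\rangle$. So Theorem~\ref{T:partial} applies.

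(ii) Let $C:=f(S)=(c_{ij})$. Write $J=UP$, where $U$ is unitary and $P$ is an orthogonal projection of rank one. With $W:=\sum_iE_{ii}\otimes U_iU_{i+1}\cdots U_{n-1}$, which is unitary, we have $W^*C\langle J\rangle W=C\langle P\rangle$. On diagonalizing $P$, this becomes a direct sum of the upper triangular matrices
\[
(c_{ij}\delta_i\delta_{i+1}\cdots\delta_{j-1}),\qquad\delta\in\{0,1\}^{n-1},
\]
each occurring at least once. Each of them is a direct sum of principal submatrices of $C$, so has norm at most $\|C\|$, and one of them is $C$ itself.

(iii) The matrix $C\langle J^\Gamma\rangle$ differs from $\sum_ic_{ii}E_{ii}\otimes I$ by at most $r^{-1/2}\sum_{i<j}|c_{ij}|$ in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:norms}]
Suppose first that $0\in\sigma(S)=\sigma(T)$. We may take $S,T$ to be upper triangular. By Lemma~\ref{L:switch}\,(i), applied to both, for each $r$ there is a diagonal matrix $D_r$ with diagonal entries in $\sigma(S)$ such that
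\[
S_r:=S\langle J\rangle\oplus T\langle J^\Gamma\rangle\oplus D_r
\quad\text{and}\quad
T_r:=S\langle J^\Gamma\rangle\oplus T\langle J\rangle\oplus D_r
\]
form a pair in $\cE$. Since $\max_{\sigma(S)}|f|$ is at most $\|f(S)\|$ and at most $\|f(T)\|$, parts (ii) and (iii) of the lemma show that
\[
\|f(S_r)\|\to\|f(S)\|\quad\text{and}\quad\|f(T_r)\|\to\|f(T)\|
\]
for every polynomial $f$. Choose super-identical pairs $(A_r,B_r)$ such that $\|e^{A_r}-S_r\|<1/r$ and $\|e^{B_r}-T_r\|<1/r$. The norms of $S_r$ and $T_r$ are bounded, so the same limits hold with $e^{A_r},e^{B_r}$ in place of $S_r,T_r$. This proves the last assertion of the theorem.

To prove that (i) implies (ii) in general, pick $c\in\sigma(S)$, apply the above to $S-cI$ and $T-cI$, and choose a polynomial $p_r$ with $p_r(A_r\oplus B_r)=e^{A_r\oplus B_r}+cI$.

Conversely, assume (ii). The matrices $p_k(A_k)$ and $p_k(B_k)$ have the same eigenvalues. Taking for $f$ the minimal polynomials of $S$ and of $T$, we see that these eigenvalues stay bounded and accumulate only on $\sigma(S)\cap\sigma(T)$. Suppose that $\lambda\in\sigma(S)\setminus\sigma(T)$. Choose $f$ so that $f(S)$ is the spectral projection of $S$ at $\lambda$, and put $X_k:=f(p_k(A_k))$. Then $\|X_k-X_k^2\|\to0$. Also the spectral radius of $X_k$ tends to $0$, since $f$ vanishes on $\sigma(S)\cap\sigma(T)$. If $h$ is the power series inverting $z-z^2$ near $0$, then $X_k=h(X_k-X_k^2)$ for large $k$, and so $\|X_k\|\to0$. This contradicts $\|X_k\|\to\|f(S)\|\ge1$. Hence $\sigma(S)\subset\sigma(T)$, and (i) follows by symmetry.
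\end{proof}

\section{Three means}\label{S:means}

Theorem~\ref{T:means} is proved with direct sums of $4\times4$ matrices. Like the nilpotent example of \cite[Theorem~5.1]{FR09}, as analysed in \cite[Proposition~5.1]{RW22}, the following family moves weight between two singular values. Having two eigenvalues, it also allows $p(A)$ to be invertible and to split into $2\times2$ blocks with a prescribed determinant.

\begin{proposition}\label{P:4x4}
Let $\Lambda:=\diag(0,1)$ and, for $W=(w_{ij})_{i,j=0}^1$, let
\[
A_W:=\begin{pmatrix}\Lambda&W\\0&\Lambda\end{pmatrix}.
\]
Given $a,b\ge0$, put $\kappa:=(ab)^{1/4}$ and
\[
W:=\begin{pmatrix}\kappa&\sqrt a\\\sqrt b&\kappa e^{i\pi/3}\end{pmatrix},\qquad
W':=\begin{pmatrix}\kappa&\sqrt{a+b}\\0&\kappa\end{pmatrix}.
\]
Then $(A_W,A_{W'})$ is a super-identical pair.
\end{proposition}

\begin{proof}
Let $t>0$ and $z\in\CC$, and put $d_j:=t+|j-z|^2$ and $\Delta:=\diag(d_0,d_1)$. For any $W$, taking a Schur complement shows that the determinant of $tI+(A_W-zI)^*(A_W-zI)$ equals $\det\Delta\cdot\det(\Delta+tW^*\Delta^{-1}W)$, that is,
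\[
d_0^2d_1^2+t\Bigl(|w_{00}|^2d_1^2+\bigl(|w_{01}|^2+|w_{10}|^2\bigr)d_0d_1+|w_{11}|^2d_0^2\Bigr)+t^2|\det W|^2.
\]
This is the same for the given $W$ and $W'$, because $|e^{i\pi/3}-1|=1$.
\end{proof}

The three means arise from the following functional equation. No regularity is assumed.

\begin{lemma}\label{L:funceq}
Let $G$ be an abelian group and let $\phi:(0,\infty)\to G$. Suppose that, for each $c>0$, there are an additive map $a_c:\RR\to G$ and an element $b(c)\in G$ such that
\begin{equation}\label{E:funceq}
\phi(x)+\phi(y)=a_{xy}(x+y)+b(xy)\qquad(x,y>0).
\end{equation}
Then there are additive maps $\ell_1,\ell_2,\ell_3:\RR\to G$ and $g\in G$ such that
\[
\phi(x)=\ell_1(x)+\ell_2(1/x)+\ell_3(\log x)+g\qquad(x>0).
\]
\end{lemma}

\begin{proof}
Fix $x,y>0$. For $t>0$, evaluate $\phi(xt)+\phi(y/t)+\phi(1/t)+\phi(t)$ by \eqref{E:funceq} in two ways, pairing the first term with the second and then with the third. Subtraction gives
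\begin{equation}\label{E:LLC}
L(t)+L'(1/t)+C=0\qquad(t>0),
\end{equation}
where $L$ and $L'$ are additive, and
\begin{align*}
L(t)&=a_{xy}(xt)+a_1(t)-a_x(xt)-a_y(t),\\
C&=b(xy)+b(1)-b(x)-b(y).
\end{align*}
Combine the instances of \eqref{E:LLC} at $t,2t,4t$ with coefficients $1,-3,2$. The result is $L(3t)=0$, so $L=0$. Then $L'$ is additive and constant on $(0,\infty)$, so $L'=0$ and $C=0$.

As $C=0$ for all $x,y$, we have $b(x)=\ell_3(\log x)+b(1)$ with $\ell_3$ additive. Put $u_c:=a_c-a_1$. With $s=xt$, the identity $L=0$ reads
\[
u_{xy}(s)=u_x(s)+u_y(s/x).
\]
Comparing the cases $(x,y)=(c,2)$ and $(x,y)=(2,c)$, we obtain $u_c(s/2)=u_2(s)-u_2(s/c)$. Hence $a_c(s)=\ell_1(s)+\ell_2(s/c)$, where $\ell_1:=a_1+2u_2$ and $\ell_2:=-2u_2$. It remains to set $y=1$ in \eqref{E:funceq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:means}]
Assume (ii). Adjoining copies of $A$ to both matrices if necessary, we may suppose that their size is at least $4$. By \cite[Lemma~4.1]{RW22}, as quoted in Section~\ref{S:intro}, the two extended tuples have the same sum, the same product and the same sum of reciprocals. Cancelling the $w_j$ gives (i).

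For the converse, regard (ii) as a relation between unordered tuples of positive numbers. It is reflexive and symmetric, and common terms can be cancelled. It is also compatible with concatenation. Indeed, given two super-identical pairs, each with its own polynomial, we can translate one pair by a scalar to make their spectra disjoint, form the direct sum, and find a single polynomial for it by the Chinese remainder theorem. As in Section~\ref{S:frobenius}, it follows that we have an equivalence relation, whose classes embed in an abelian group $G$. Let $\phi(x)\in G$ be the class of the $1$-tuple $(x)$. We must show that (i) implies $\sum_j\phi(x_j)=\sum_j\phi(y_j)$.

Fix $c>0$. For $h\ge0$, put $\psi(h):=\phi(x)+\phi(y)$, where $x,y>0$ are determined, up to order, by $xy=c$ and $x+y=2\sqrt c+h$. Let $\gamma:=c^{1/4}$, and let $p$ be a polynomial with $p(0)=-\gamma$, $p(1)=\gamma$ and $p'(0)=p'(1)=0$. The upper right block of $p(A_W)$ is the entrywise product of $W$ with the matrix of divided differences of $p$ at $0,1$. After a permutation of the basis, therefore,
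\[
p(A_W)=\begin{pmatrix}-\gamma&2\gamma w_{01}\\0&\gamma\end{pmatrix}\oplus\begin{pmatrix}\gamma&2\gamma w_{10}\\0&-\gamma\end{pmatrix}.
\]
The determinants and Frobenius norms of these blocks show that the squared singular values of $p(A_W)$ have class $\psi(4\gamma^2|w_{01}|^2)+\psi(4\gamma^2|w_{10}|^2)$. Proposition~\ref{P:4x4} now gives
\[
\psi(h)+\psi(h')=\psi(h+h')+\psi(0)\qquad(h,h'\ge0).
\]
So $\psi-\psi(0)$ extends to an additive map $a_c:\RR\to G$, and \eqref{E:funceq} holds with $b(c):=\psi(0)-a_c(2\sqrt c)$. By Lemma~\ref{L:funceq},
\[
\sum_{j=1}^n\phi(x_j)=\ell_1\Bigl(\sum_{j=1}^nx_j\Bigr)+\ell_2\Bigl(\sum_{j=1}^n\frac1{x_j}\Bigr)+\ell_3\Bigl(\log\prod_{j=1}^nx_j\Bigr)+ng.
\]
Under (i), the right-hand side is unchanged when the $x_j$ are replaced by the $y_j$. Hence (ii) holds.
\end{proof}

\end{document}
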